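# THE QUERY COMPLEXITY OF RARE-EVENT GRADIENT ESTIMATION IN CONVEX GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An importance sampler designed for a rare-event probability is often reused for its gradient. We determine what the full gradient costs when the input is a $d$-dimensional Gaussian vector and either the safe set or the failure set is convex. Suppose that the probability is at least $e^{-L}$, and count an exact conditional sample, or an exact one-dimensional search for a boundary point and its normal, as one query. Estimating the gradient of the log-probability with respect to the mean, to Euclidean error $\varepsilon$, then has worst-case cost of order $\sqrt{dL}/\varepsilon^2$ for convex safe sets. For convex failure sets the cost is $\min\{d,L^{3/2}\sqrt d\}/\varepsilon^2$, up to a logarithmic factor. With samples and membership tests alone, as in the likelihood ratio method, it is $d/\varepsilon^2$. The lower bounds hold for $L$ between an absolute constant and $d$, and for small $\varepsilon\ge\exp(-d^{1/4})$.

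## 1 INTRODUCTION

Designing a reliable system, or training a risk-averse model, requires the gradient of a small failure probability, often with respect to many parameters. For a smooth deterministic computation the number of parameters hardly matters, because all partial derivatives together cost a constant multiple of one evaluation (Baur and Strassen 1983). It is natural to ask how much of this principle survives for the probability of an event.

The two standard simulation methods do not settle the question (see Fu 2006 for both). Infinitesimal perturbation analysis (IPA) differentiates the sample performance, and so misses the jump of an indicator. The likelihood ratio (LR) method tolerates jumps, but it multiplies the indicator by a score vector whose variance grows linearly with the dimension.

For rare events, either method must be combined with importance sampling (IS). Nakayama (1995) showed that, in highly reliable Markovian systems, a good sampler for the performance measure is also good for its derivatives. Bai et al. (2022) proved a result of this kind for Gaussian inputs and piecewise linear limit states, measuring the error relative to the rare-event probability. Their guarantee is asymptotic in the rarity, with the dimension held fixed. It does not say what the whole gradient costs in high dimension, or whether some other use of the sampler would do better than LR.

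We answer both questions for Gaussian inputs and convex or concave limit states. We give the algorithm a perfect sampler and access to boundary normals, and find the minimax number of queries, up to a logarithmic factor in the concave case (Theorem 1). For fixed, sufficiently large rarity and fixed small error, this number grows like $\sqrt d$. Thus even a perfect sampler does not make the gradient as cheap as the probability, but the dimension dependence of LR can be improved quadratically. The proof has three parts.

* For convex safe sets, we shoot a random ray from each failing sample and return a weighted normal at the point where the ray becomes safe. This estimator is unbiased and can be driven by any importance sampler.
* For convex failure sets, we prove a version of Ball's reverse isoperimetric inequality relative to the probability $p\ge e^{-L}$ of the set. After $O(L)$ directions are discarded, the Gaussian surface area is $O(pL^{3/4}d^{1/4})$ when $1\le L\le d$. A short pilot run finds suitable directions.
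* For the lower bounds, we hide the gradient in a small common shift of the facets of a random polytope, and bound the Fisher information available to any adaptive algorithm.

Several existing estimators use boundary information. They include conditional Monte Carlo (Fu and Hu 1997), smoothing and kernel methods (Papaioannou et al. 2018; Au and Cao 2025), and the spherical-radial decomposition (van Ackooij and Henrion 2014). The last is closest to our first estimator, since it also evaluates normals at the ends of random rays, which in its case start at the mean. Henrion et al. (2024) bound its variance for the probability itself. On the LR side, Dupuis et al. (2020) bound the size of rare-event sensitivities, and Beh and Morio (2026) characterize optimal IS densities for a fixed vector integrand. We know of no earlier minimax bounds for rare-event gradients that allow pathwise information. The exponent $1/4$ for Gaussian surface area is due to Ball (1993), and Nazarov (2003) showed that it is sharp. Our hard instances modify Nazarov's polytope, which Chen et al. (2025) used for lower bounds in convexity testing.

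Section 2 states the model and the main theorem. Section 3 constructs the estimators, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 THE COST OF A RARE-EVENT GRADIENT

Let $A=\{x\in\mathbb R^d:g(x)\ge\gamma\}$ be the failure set. After whitening, the input is $X\sim N(0,I_d)$, with density $\phi$. Put $p(\mu)=P(\mu+X\in A)$ and $p=p(0)$. Our target is

$$\xi=\nabla\log p(0)=\mathbb E[X\mid X\in A].$$

An error of $\varepsilon$ in $\xi$ corresponds to an error of $\varepsilon p$ in $\nabla p(0)$. This is the benchmark of Bai et al. (2022), applied to the whole vector. Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

**Assumption 1** We have $1\le L\le d$ and $p\ge e^{-L}$, and one of the following holds.

* **(S)** The function $g$ is convex and $p\le1/2$. Then $K$ denotes the closure of the safe set $A^c$.
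* **(F)** The function $g$ is concave. Then $K$ denotes the failure set $A$.

In both cases $K$ is closed and convex, with nonempty interior.

**Example 1 (Series systems)** A maximum of any number of affine or convex functions is convex. Case (S) therefore covers violations of joint convex chance constraints, and the rare events in the experiments of Bai et al. (2022).

**Example 2 (Parallel systems)** A minimum of affine functions is concave, so case (F) covers polyhedral failure sets, however thin.

An algorithm may make two kinds of *event queries*.

1. It may draw an independent sample from the law of $X$ given $X\in A$, which is the zero-variance IS distribution for $p$.
2. It may test whether a given point lies in $A$.

It may also make three kinds of *pathwise queries*.

3. It may evaluate $g$ and a subgradient or supergradient at a point.
4. For a given line, it may obtain the endpoints of the intersection with $K$, and an outer normal at each.
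5. For a given ellipse through an interior point of $K$, it may obtain the first boundary point in each direction of travel, if there is one, and an outer normal there.

The last two are one-dimensional root-finding problems, and we count an exact solution as one query. They are the basic steps of spherical-radial integration and of elliptical samplers for truncated Gaussians (Pakman and Paninski 2014; Gessner et al. 2020). For a polyhedron, each costs at most three multiplications by the constraint matrix.

Let $N_S$ be the smallest query budget with which some randomized adaptive algorithm, knowing $d,L,\gamma$ and $\varepsilon$, returns $\hat\xi$ with $P(|\hat\xi-\xi|\le\varepsilon)\ge3/4$ for every model in case (S). Define $N_F$ in the same way for case (F). Put

$$D_S=\sqrt{dL},\qquad D_F=\min\{d,\;L^{3/2}\sqrt d\}.$$

**Theorem 1** There are absolute constants $L_0$ and $\varepsilon_0>0$ such that, if $L_0\le L\le d$ and $\exp(-d^{1/4})\le\varepsilon\le\varepsilon_0$, then

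$$c\,\frac{D_S}{\varepsilon^2}\le N_S\le C\,\frac{D_S}{\varepsilon^2},\qquad c\,\frac{D_F}{\varepsilon^2}\le N_F\le C\,\frac{D_F}{\varepsilon^2}\log\frac d\varepsilon .$$

If only event queries are allowed, the smallest budget in either case lies between $cd/\varepsilon^2$ and $Cd/\varepsilon^2$.

The upper bounds follow from Theorems 2 and 7, and from the sample mean, which needs only $Cd/\varepsilon^2$ samples by (3) below. The lower bounds follow from Theorem 9.

We collect some standard facts. Let $\mathcal H$ be surface measure on $\partial K$, let $d\sigma=\phi\,d\mathcal H$, and let $n(y)$ be the outer unit normal, which is unique for $\mathcal H$-almost every $y$. The divergence theorem gives

$$\mathbb E[X1\{X\notin K\}]=\int n\,d\sigma=-\mathbb E[X1\{X\in K\}].\tag{1}$$

Ball (1993) proved that every convex $K$ satisfies

$$\sigma(\partial K)\le4d^{1/4}.\tag{2}$$

For an $a$-Lipschitz function $f$ we have $\mathbb Ee^{f(X)-\mathbb Ef(X)}\le e^{a^2/2}$. For $|\lambda|\le1/4$ we have $\mathbb Ee^{\lambda(\chi_j^2-j)}\le e^{2j\lambda^2}$ (see Boucheron et al. 2013). For an event $B$ and an orthogonal projection $\Pi$ of rank $j$, Jensen's inequality applied to exponential moments gives

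$$|\mathbb E[X\mid B]|^2\le2\log\frac1{P(B)},\qquad \mathbb E\big[|\Pi X|^2\mid B\big]\le2j+4\log\frac1{P(B)}.\tag{3}$$

Finally, we use the area formula in the following form. Fix $v\ne0$. The map $(y,t)\mapsto y-tv$ on $\partial K\times\mathbb R$ has Jacobian $|n(y)\cdot v|$. Consequently, the lines parallel to $v$ that meet $\partial K$ tangentially, or at a point with no unique normal, cover a null set. By convexity, the map is injective on $\{y:n(y)\cdot v<0\}\times(0,\infty)$. Its image there is, up to a null set, the set of $x\notin K$ for which the ray $\{x+tv:t>0\}$ hits $K$.

## 3 GRADIENT ESTIMATORS BASED ON BOUNDARY CROSSINGS

A better IS density cannot remove the factor $d$ from LR. Any IS estimator of $\mathbb E[X1\{X\in A\}]$ has second moment at least $(\mathbb E[|X|1\{X\in A\}])^2$. This is at least $dp^2/400$, because $P(|X|\le\sqrt d/10)\le e^{-d}/2\le p/2$. We therefore estimate the surface integral in (1), whose integrand has norm one.

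### 3.1 Convex Safe Sets

We estimate $\int\zeta\,d\sigma$ for any measurable vector-valued function $\zeta$ on $\partial K$ with $|\zeta|\le1$. The choice $\zeta=n$ gives $\nabla p(0)$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Set

$$\beta=(24\sqrt{dL})^{-1/2},\quad s_t^2=(1-\beta t)^2+t^2,\quad k_t=\beta-(1+\beta^2)t,\quad \psi(a)=a\Phi(a)+\Phi'(a).$$

Given $x\notin K$ and $z\in\mathbb R^d$, follow the ray $x+t(z-\beta x)$. If it first hits $K$ at a time $t\le\beta/2$ and a point $y$, put

$$G(x,z)=\frac2\beta\cdot\frac{s_t^{\,d+1}\exp\{|y|^2(s_t^{-2}-1)/2\}}{\psi\big(k_t\,n(y)\cdot y/s_t\big)}\;\zeta(y).\tag{4}$$

In all other cases, including $x\in K$, put $G(x,z)=0$. Finding $y$ and $n(y)$ takes one line query. The segment searched typically has length of order $(d/L)^{1/4}$, yet for Gaussian $x$ and $z$ its points remain nearly standard Gaussian. This keeps the weight in (4) small. Also define

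$$\Delta(x,z)=(|x|^2-d)_++(|z|^2-d)_++|x\cdot z|,\qquad U=\beta^2\Delta .$$

**Theorem 2** Suppose that case (S) of Assumption 1 holds, and let $Z\sim N(0,I_d)$ be independent of $X$.

(a) We have $\mathbb E[G(X,Z)\mid X\in A]=p^{-1}\int\zeta\,d\sigma$ and $\mathbb E[|G(X,Z)|^2\mid X\in A]\le C\sqrt{dL}$.

(b) Let $\tilde X$ be drawn independently from any density $\tilde\phi$ that is positive on $A$. Put $W=1\{\tilde X\in A\}\phi(\tilde X)/\tilde\phi(\tilde X)$, and suppose that $\mathbb EW^2\le Rp^2$. Then

$$\hat G=W\,G(\tilde X,Z)\,1\{U(\tilde X,Z)\le3\}+G(X,Z)\,1\{U(X,Z)>3\}$$

satisfies $\mathbb E\hat G=\int\zeta\,d\sigma$ and $\mathbb E|\hat G|^2\le CRp^2\sqrt{dL}$.

*Proof.* Put $V=Z-\beta X$ and $Y_t=X+tV$. Then $Y_t\sim N(0,s_t^2I)$ and $\mathrm{Cov}(V,Y_t)=-k_tI$. Since $(1+\beta^2)s_t^2-k_t^2=1$, the law of $V$ given $Y_t=y$ is $N(-k_ty/s_t^2,\,I/s_t^2)$. Hence

$$\mathbb E[(-n\cdot V)_+\mid Y_t=y]=s_t^{-1}\psi(k_t\,n\cdot y/s_t).$$

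Let $T$ be the time at which the ray hits $K$. The density of $(X,V)$ at $(y-tv,v)$ equals that of $(Y_t,V)$ at $(y,v)$. Applying the area formula for each $v$ gives the Rice-type identity

$$\mathbb E[f(Y_T,T)1\{X\notin K,\,T\le\beta/2\}]=\int_0^{\beta/2}\!\!\int_{\partial K}f(y,t)\,s_t^{-d-1}\phi(y/s_t)\,\psi(k_t\,n\cdot y/s_t)\,d\mathcal H\,dt .$$

When $f$ is the right side of (4), the integrand equals $(2/\beta)\zeta\phi$. Thus $\mathbb EG(X,Z)=\int\zeta\,d\sigma$, which proves both unbiasedness claims.

We next bound $G$. Every supporting half-space of $K$ has probability at least $1/2$, so $n(y)\cdot y\ge0$. For $t\le\beta/2$ we have $k_t\ge0$ and $1-\beta^2\le s_t^2\le1$. The denominator $\psi$ in (4) is therefore at least $\psi(0)=(2\pi)^{-1/2}$. Since $y/s_t=ax+bz$ with $a^2+b^2=1$, we also have $|y|^2/s_t^2\le d+\Delta$. It follows that

$$d\log s_t+\frac{|y|^2}2(s_t^{-2}-1)\le\frac d2(\log s_t^2+1-s_t^2)+\frac\Delta2(1-s_t^2)\le\frac U2,$$

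and so

$$|G|^2\le36\beta^{-2}e^{U}.\tag{5}$$

Take $\lambda=2L\beta^2=\sqrt{L/d}/12$. Each of the three summands $\Delta_i$ of $\Delta(X,Z)$ satisfies $\mathbb Ee^{3\lambda\Delta_i}\le2e^{18\lambda^2d}$. For the third, this uses $\mathbb Ee^{aX\cdot Z}=(1-a^2)^{-d/2}$. Hölder's inequality gives

$$\mathbb Ee^{2LU}\le2e^{L/8}\le e^L.$$

By Jensen's inequality, $\mathbb E[e^U\mid X\in A]\le(e^L/p)^{1/(2L)}\le e$. Together with (5), this proves (a).

For (b), the first term of $\hat G$ has second moment at most $36e^3\beta^{-2}Rp^2$. The second has second moment at most $36\beta^{-2}p^2$, because

$$\mathbb E[e^U1\{U>3\}]\le e^{-3(2L-1)}e^L\le p^2.$$

Since $R\ge1$, the claim follows. □

The second term of $\hat G$ plays the role of a defensive mixture component (Hesterberg 1995). The bounds do not depend on the dimension of $\zeta$. They therefore also apply to structural parameters $\theta$, whenever the usual surface formula

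$$\nabla_\theta P(g(X,\theta)\ge\gamma)=\int\frac{\nabla_\theta g}{|\nabla_xg|}\,d\sigma$$

is valid and has a bounded integrand.

The next corollary shows that accuracy relative to $p$ is enough to minimize a failure probability to within a multiplicative factor.

**Corollary 3** Let $g$ be convex and $1\le L\le d$. Let $\Theta$ be a compact convex set of diameter $\rho$ on which $e^{-L}\le p(\mu)\le1/2$. Suppose that conditional samples are available at each $\mu\in\Theta$. For $0<\delta\le1$, projected stochastic gradient descent with the estimator (4) returns $\hat\mu$ satisfying $p(\hat\mu)\le e^\delta\min_\Theta p$, with probability at least $3/4$, after $\lceil C\rho^2\sqrt{dL}/\delta^2\rceil$ iterations.

*Proof.* By Ehrhard's (1983) inequality, $B(\mu)=\Phi^{-1}(P(X\in K-\mu))$ is concave. It is nonnegative on $\Theta$. Let $\mu^*$ minimize $p$, let $B^*=B(\mu^*)$, and let $r=\Phi'/\bar\Phi$. Since $\nabla\log p=-r(B)\nabla B$,

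$$\nabla\log p(\mu)\cdot(\mu-\mu^*)\ge\Gamma(\mu):=r(B(\mu))\,(B^*-B(\mu))\ge0.$$

Also, $r'\le1$ and $r(B)\ge\sqrt{2/\pi}$, so $\log(p(\mu)/p(\mu^*))=\int_{B}^{B^*}r\le\Gamma+\Gamma^2$.

By Theorem 2(a), the gradient estimates are unbiased for $\nabla\log p$, with second moment at most $v^2=C\sqrt{dL}$. Run $N$ steps of size $\rho/(v\sqrt N)$, and let $\hat\mu$ be a uniformly chosen iterate. Telescoping the squared distances to $\mu^*$ gives $\mathbb E\Gamma(\hat\mu)\le\rho v/\sqrt N$. Once this is at most $\delta/8$, Markov's inequality gives $\Gamma(\hat\mu)\le\delta/2$ with probability at least $3/4$. □

### 3.2 A Surface Area Inequality for Rare Convex Sets

Now consider case (F). Write

$$\omega=\sigma/p,\qquad\kappa_*=L^{3/4}d^{1/4}.$$

Ball's inequality gives only $\omega(\partial K)\le4d^{1/4}e^L$, and a thin slab shows that the factor $e^L$ is needed. We prove that only $O(L)$ directions are responsible for this factor.

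**Lemma 4** Let $f$ be a nondegenerate Gaussian density, and put $p_f=\int_Kf$. For $v\in\mathbb R^d$ and $t\ge0$,

$$\int1\{x+tv\in K,\ x-tv\in K\}f(x)\,dx\le p_f\exp\Big(-\frac t{p_f}\int_{\partial K}|n\cdot v|\,f\,d\mathcal H\Big).$$

*Proof.* Call the left side $q(t)$. It is a marginal of a log-concave function of $(x,t)$, so it is log-concave (Prékopa 1973). Also $q(0)=p_f$.

For $y\in\partial K$ with a unique normal and $n(y)\cdot v\ne0$, let $\ell(y)\in(0,\infty]$ be the length of $\{u:y+uv\in K\}$. The area formula, applied at both ends of each chord, gives

$$q(0)-q(t)\ge\int_{\partial K}|n\cdot v|\int_0^{\min(t,\ell(y)/2)}f\big(y-u\,\mathrm{sgn}(n\cdot v)\,v\big)\,du\,d\mathcal H .$$

By Fatou's lemma, $\liminf_{t\downarrow0}(q(0)-q(t))/t\ge\int|n\cdot v|f\,d\mathcal H$. The claim now follows from the concavity of $\log q$. □

**Theorem 5** Let $K$ be closed and convex, with $p=P(X\in K)\ge e^{-L}$ and $1\le L\le d$. There is a matrix $0\prec M\preceq I$ such that

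$$\mathrm{tr}(I-M)\le16L,\qquad\int|M^{1/2}n|\,d\omega\le16\sqrt2\,\kappa_*,\qquad\log\det M^{-1}\le112L^2.$$

In particular, some orthogonal projection $\Pi$ of rank at least $d-32L$ satisfies

$$\int_{\partial K}|\Pi n|\,d\sigma\le32\,p\,L^{3/4}d^{1/4}.$$

*Proof.* Put $\tau=(L/4d)^{1/4}$, so that $\tau^2\le1/2$. Define the seminorm $N(v)=\int|n\cdot v|\,d\omega$. Let $Z\sim N(0,I)$ be independent of $X$, and let $X'=\sqrt{1-\tau^2}\,X$.

The vectors $X'+\tau Z$ and $X'-\tau Z$ are standard Gaussian with correlation $1-2\tau^2\ge0$. They can be realized as conditionally independent and identically distributed, so both lie in $K$ with probability at least $p^2$. The likelihood ratio of $X'$ with respect to $X$ has second moment $(1-\tau^4)^{-d/2}\le e^L$. By Cauchy–Schwarz, both of $X\pm\tau Z$ lie in $K$ with probability at least $p^4e^{-L}$. Lemma 4 now gives

$$\mathbb Ee^{-\tau N(Z)}\ge p^3e^{-L}\ge e^{-4L}.\tag{6}$$

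To turn (6) into a bound on a mean, we change coordinates so that $N$ concentrates, using a variant of the construction of Lewis (1978). Let $M\succ0$ maximize

$$\log\det M-\mathrm{tr}\,M-2\tau\int|M^{1/2}n|\,d\omega .$$

A maximizer exists, because $\omega$ is finite and the objective tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$. The first-order condition is

$$M^{-1}=I+\tau\int\frac{nn^\top}{|M^{1/2}n|}\,d\omega .\tag{7}$$

Thus $M\preceq I$. Writing $\tilde n=M^{1/2}n$, we get $I-M=\tau\int\tilde n\tilde n^\top/|\tilde n|\,d\omega$. Hence $k:=\mathrm{tr}(I-M)=\tau\int|\tilde n|\,d\omega$.

The seminorm $f(z)=\tau N(M^{1/2}z)$ has Gaussian mean $k\sqrt{2/\pi}$. By Cauchy–Schwarz,

$$f(z)^2\le\Big(\tau\int|\tilde n|\,d\omega\Big)\Big(\tau\int\frac{(\tilde n\cdot z)^2}{|\tilde n|}\,d\omega\Big)=k\,z^\top(I-M)z\le k|z|^2.$$

So $f$ is $\sqrt k$-Lipschitz, and

$$\mathbb Ee^{-f(Z)}\le\exp\big(-k\sqrt{2/\pi}+k/2\big)\le e^{-k/4}.$$

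On the other hand, decreasing the covariance of a centered Gaussian increases the mean of any even log-concave function (Anderson 1955). Hence $\mathbb Ee^{-f(Z)}\ge\mathbb Ee^{-\tau N(Z)}\ge e^{-4L}$. We conclude that $k\le16L$ and $\int|\tilde n|\,d\omega=k/\tau\le16\sqrt2\,\kappa_*$.

Let $\lambda_1$ be the smallest eigenvalue of $M$. From (7), $\lambda_1^{-1}\le1+\tau\omega(\partial K)\lambda_1^{-1/2}$. With (2), this gives $\lambda_1^{-1/2}\le1+3L^{1/4}e^L\le e^{3L}$. Since $\log(1/\lambda)\le(1-\lambda)(1+\log(1/\lambda))$ on $(0,1]$, we obtain $\log\det M^{-1}\le(1+6L)k\le112L^2$.

Finally, let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $1/2$. At most $2k$ eigenvectors are discarded, and $|\Pi n|\le\sqrt2\,|M^{1/2}n|$. □

### 3.3 Convex Failure Sets

We use LR in a few directions and boundary crossings in the others. Let $\Pi$ be the orthogonal projection onto a subspace $E$, and put $\kappa(\Pi)=\int|\Pi n|\,d\omega$. For $Z\sim N(0,\Pi)$ independent of $X$, consider the ellipse

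$$X_t=(I-\Pi)X+(\cos t)\,\Pi X+(\sin t)\,Z.$$

Kane (2011) used crossings of such ellipses to bound Gaussian surface areas.

For $X$ in the interior of $K$, let $T$ be the first positive time at which the ellipse meets $\partial K$, and put $Y=X_T$. Let $\ell$ be the length of the maximal time interval around $0$ that the ellipse spends in the interior of $K$. One ellipse query returns $Y$, $n(Y)$ and $\ell$.

The flow $(\dot x,\dot v)=(v,-\Pi x)$ preserves both volume and the Gaussian density on $\mathbb R^d\times E$. Its outward flux through $\partial K\times E$, divided by $p$, is the measure

$$Q(dy,dv)=(n(y)\cdot v)_+\,\omega(dy)\,N(0,\Pi)(dv).$$

The first marginal of $Q$ is $|\Pi n|\,d\omega/\sqrt{2\pi}$. Parametrize each initial state by its exit state $(y,v)$ and its exit time. The area formula then gives the identity of Santaló type

$$\mathbb E[f(Y,\ell,T)1\{T<\infty\}\mid X\in K]=\int\!\!\int_0^{\ell(y,v)}f(y,\ell(y,v),t)\,dt\,dQ,\tag{8}$$

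where $\ell(y,v)$ is the duration of the interior arc that ends in state $(y,v)$. As for lines, tangential exits and exits at points with no unique normal have probability zero.

The next lemma will show that few of these arcs are short.

**Lemma 6** There is an absolute constant $C_0$ such that, for every $\Pi$ and every $t>0$,

$$P(X_t\notin K\mid X\in K)\ge\frac{\kappa(\Pi)\,t}{\sqrt{2\pi}}-C_0(\kappa(\Pi)+\kappa_*)^2t^2.$$

*Proof.* Write $\kappa=\kappa(\Pi)$, $\bar\kappa=\kappa+\kappa_*$ and $t=2\theta$. Note that $\sqrt{dL}\le\bar\kappa^2$. Taking $C_0\ge10$, we may assume that $t\le1/(10\bar\kappa)$, since otherwise the right side is negative. Put

$$\eta=\tan^2\theta,\qquad\lambda=\tfrac14\sqrt{L/d},\qquad S(y)=|\Pi y|^2-\dim E.$$

Then $\eta\le\lambda$ and $\mathbb Ee^{\pm\lambda S(X)}\le e^{L/8}$.

By stationarity, $(X_0,X_t)$ has the law of $(X'-Z\sin\theta,\ X'+Z\sin\theta)$, where $X'=(I-\Pi)X+(\cos\theta)\Pi X$. The density of $X'$ is $r\phi$, with $r(y)=(1+\eta)^{(\dim E)/2}e^{-\eta|\Pi y|^2/2}$. Therefore

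$$-\eta S/2-d\eta^2/4\le\log r\le-\eta S/2.\tag{9}$$

Let $a=\max\{1,\ P(X'\in K)/p\}$. By (9) and Jensen's inequality,

$$a\le(e^{L/8}/p)^{\eta/(2\lambda)}\le e^{4\eta\sqrt{dL}}\le1+C\bar\kappa^2\theta^2.$$

Put $\tilde N(v)=\int|n\cdot v|\min(r,1)\,d\omega$. Minkowski's inequality gives $\mathbb E\tilde N(Z)^2\le\kappa^2$. Apply Lemma 4 with $f=r\phi$, noting that $ae^{-b/a}$ increases in $a$ when $b\ge0$. This gives

$$P(X_t\in K\mid X\in K)\le\mathbb E\big[ae^{-\tilde N(Z)\sin\theta/a}\big]\le a-\sin\theta\;\mathbb E\tilde N(Z)+\theta^2\kappa^2/2.\tag{10}$$

By (9), $\mathbb E\tilde N(Z)\ge\sqrt{2/\pi}\,(\kappa-\delta)$, where

$$\delta=\int|\Pi n|\,(\eta S_+/2+d\eta^2/4)\,d\omega.$$

It remains to bound $\delta$. The function $e^{\lambda S}\phi$ is $\mathbb Ee^{\lambda S(X)}$ times a Gaussian density $\phi_\Sigma$ with covariance $\Sigma\succeq I$. Moreover,

$$\int_{\partial K}\phi_\Sigma\,d\mathcal H\le\int_{\partial K}|\Sigma^{1/2}n|\,\phi_\Sigma\,d\mathcal H,$$

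and the right side is the standard Gaussian surface area of $\Sigma^{-1/2}K$. So (2) gives $\int e^{\lambda S-2L}d\omega\le4d^{1/4}$. Since $\lambda S_+\le2L+e^{\lambda S-2L}$,

$$\int|\Pi n|\,S_+\,d\omega\le(2L\kappa+4d^{1/4})/\lambda\le C\bar\kappa^3.$$

Hence $\delta\le C(\theta^2\bar\kappa^3+\theta^4\bar\kappa^5)\le C\theta\bar\kappa^2$. Substituting into (10), and using $\sin\theta\ge\theta-\theta^3$, proves the lemma. □

The algorithm has two stages.

*Pilot stage.* Start with $E=\mathbb R^d$. In each of $\lceil CL^2\rceil$ rounds, draw a conditional sample $X$ and a vector $Z\sim N(0,\Pi)$, and follow the ellipse. If $T<\infty$, replace $E$ by $E\cap n(Y)^\perp$.

*Estimation stage.* With the final $\Pi$ and with $t_0=c\varepsilon/\kappa_*^2$, average independent copies of

$$G_F=(I-\Pi)X-\frac{\sqrt{2\pi}\;1\{T<\infty\}}{\max(\ell,t_0)}\cdot\frac{\Pi n(Y)}{|\Pi n(Y)|},\tag{11}$$

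where $X$ is again a conditional sample.

**Theorem 7** Suppose that case (F) of Assumption 1 holds and that $0<\varepsilon\le1/2$. With suitable absolute constants, the algorithm estimates $\xi$ to within $\varepsilon$, with probability at least $3/4$, from $CL^{3/2}\sqrt d\,\varepsilon^{-2}\log(d/\varepsilon)$ samples and ellipse queries.

*Proof.* We first analyze the pilot stage. It resembles adaptive sampling for subspace approximation (Deshpande and Varadarajan 2007). Let $M$ be as in Theorem 5. Call a round *useful* if it finds a normal with $|\Pi n|\ge e\,|M^{1/2}n|$.

Let $B$ be the matrix whose columns are the normals $n_1,\dots,n_j$ from the useful rounds. Let $\Pi_i$ be the projection in force when $n_i$ was found. Since $\Pi_i$ annihilates all earlier normals,

$$\det(B^\top B)\ge\prod_i|\Pi_in_i|^2\ge e^{2j}\prod_in_i^\top Mn_i\ge e^{2j}\det(B^\top MB)\ge e^{2j}\det M\,\det(B^\top B).$$

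The third step is Hadamard's inequality. The fourth follows from eigenvalue interlacing and $M\preceq I$. Thus there are at most $\frac12\log\det M^{-1}\le56L^2$ useful rounds.

By (8), the probability of exiting by time $t$ in a round that is not useful is at most

$$\frac{et}{\sqrt{2\pi}}\int|M^{1/2}n|\,d\omega\le\frac{63\kappa_*t}{\sqrt{2\pi}}.$$

Suppose that $\kappa=\kappa(\Pi)>126\kappa_*$ at the start of a round. By Lemma 6, the round is useful with conditional probability at least $\kappa t/(2\sqrt{2\pi})-4C_0\kappa^2t^2$, for every $t>0$. Optimizing over $t$ gives a constant $c_1>0$. The expected number of rounds that start with $\kappa>126\kappa_*$ is therefore at most $56L^2/c_1$. Since $\kappa(\Pi)$ never increases, after $\lceil560L^2/c_1\rceil$ rounds we have $\kappa(\Pi)\le126\kappa_*$ with probability at least $0.9$.

Fix such a $\Pi$. The total mass of $Q$ is $\kappa(\Pi)/\sqrt{2\pi}$. By (8),

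$$\int\min(\ell,t)\,dQ=P(T\le t\mid X\in K)\ge P(X_t\notin K\mid X\in K).$$

Lemma 6 then gives $\int(t-\ell)_+\,dQ\le C\kappa_*^2t^2$. Applying this at $2t$, we obtain

$$Q(\ell\le t)\le C\min\{\kappa_*^2t,\ \kappa_*\}.\tag{12}$$

By (1), $\Pi\xi=-\sqrt{2\pi}\int\Pi n/|\Pi n|\,dQ$. Comparing with (8), the bias of (11) is at most $\sqrt{2\pi}\,Q(\ell<t_0)$. By (12), this is at most $\varepsilon/2$ when the constant in $t_0$ is small enough.

The second term of (11) has second moment

$$2\pi\int\frac{\ell\,dQ}{\max(\ell,t_0)^2}\le2\pi\int_{t_0}^\infty\frac{Q(\ell\le t)}{t^2}\,dt\le C\kappa_*^2\log\frac d\varepsilon .$$

By (3), the first term has second moment at most $CL^2\le C\kappa_*^2$. By Chebyshev's inequality, the average of $C\kappa_*^2\varepsilon^{-2}\log(d/\varepsilon)$ copies is within $\varepsilon/2$ of its mean with probability at least $0.9$. This number also dominates the cost of the pilot stage. □

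## 4 LOWER BOUNDS

### 4.1 A Random Polytope with a Hidden Gradient

We give the facet vectors of Nazarov's polytope a common mean $u$. The gradient then points along $u$, while any one facet says little about $u$. In this subsection $X\sim N(0,I_m)$.

**Lemma 8** Let $300\le\Lambda\le10^{-7}m$, with $m$ sufficiently large. Put $h=(m\Lambda/300)^{1/4}$, and let $0<r\le\sqrt m/h$. There are an integer $J\le e^{h^2}$ and numbers

$$\bar q\in[e^{-\Lambda}/2,\ 2e^{-\Lambda}],\qquad\vartheta\ge ce^{-\Lambda}h/\sqrt m$$

with the following property. For any $u$ with $|u|=r$, draw $w_1,\dots,w_J$ independently from $N(u,I_m)$, and set

$$K=\{x:w_j\cdot x\le h\sqrt m\text{ for all }j\},\qquad q=\int_{K^c}\phi(x)\,dx,\qquad b=\int_{K^c}x\,\phi(x)\,dx.$$

Then, with probability at least $1-e^{-h^2/90}$,

$$|q-\bar q|+|b-\vartheta u|\le2e^{-\Lambda-h^2/90}.\tag{13}$$

*Proof.* The hypotheses give $\max\{\sqrt m,100\Lambda\}\le h^2\le m/100$ and $r\le h$. One facet excludes the point $x$ with probability

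$$F(x)=\bar\Phi(z(x)),\qquad z(x)=(h\sqrt m-u\cdot x)/|x|.$$

*The mean of $q$.* The normal hazard rate is at most $2h$ on $(-\infty,h]$, so $F\le\bar\Phi(h)e^{2h(h-z)_+}$. If $|x|\le\sqrt m/2$, then $z\ge2h-r\ge h$. Otherwise,

$$h-z\le\frac2{\sqrt m}\big(h(|x|-\sqrt m)_++|u\cdot x|\big).$$

With $a=h^2/\sqrt m=\sqrt{\Lambda/300}\ge1$, we obtain

$$F(x)\le\bar\Phi(h)\exp\big(4a(|x|-\sqrt m)_++4|u\cdot x|/r\big).$$

The exponent is $8a$-Lipschitz and has mean at most $8a$. Hence $\mathbb EF(X)^2\le\bar\Phi(h)^2e^{144a^2}$. Also, $F\ge\bar\Phi(h)$ on $\{|x|\ge\sqrt m,\ u\cdot x\ge0\}$, so $\bar F:=\mathbb EF(X)\ge\bar\Phi(h)/8$. These two bounds give

$$\mathbb EF(X)^2\le e^{\Lambda/2}\bar F^2,\qquad\bar F\le e^{-\Lambda}.\tag{14}$$

Take $J=\lceil e^{-\Lambda}/\bar F\rceil$, which is at most $e^{h^2}$, and put $\nu=JF$. Then $\mathbb E\nu\in[e^{-\Lambda},2e^{-\Lambda}]$ and $\mathbb E\nu^2\le2e^{-\Lambda/2}\mathbb E\nu$. The number

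$$\bar q:=\mathbb Eq=\mathbb E[1-(1-F(X))^J]$$

lies between $\mathbb E\nu-\mathbb E\nu^2/2$ and $\mathbb E\nu$, so it is in the stated range.

*The mean of $b$.* By rotational symmetry, $\mathbb Eb=\vartheta u$, and $J,\bar q,\vartheta$ depend on $u$ only through $r$. Pairing $x$ with $-x$ gives

$$\vartheta r^2=\mathbb E\big[(u\cdot X)_+\{(1-F(-X))^J-(1-F(X))^J\}\big].\tag{15}$$

The function $\bar\Phi(z)e^{z^2/2}$ is decreasing. So, when $u\cdot x\ge0$,

$$F(-x)\le F(x)\exp\big(-2h\sqrt m\,(u\cdot x)/|x|^2\big).$$

In particular, the integrand in (15) is nonnegative. Let

$$\mathcal G=\{x:\nu(x)\le1/2,\ |x|\le2\sqrt m,\ u\cdot x\ge r/10\}.$$

On $\mathcal G$, the expression in braces in (15) is at least

$$J(1-F(x))^{J-1}(F(x)-F(-x))\ge c\,\nu(x)\,hr/\sqrt m.$$

Let $\tilde P$ be the law with density $F\phi/\bar F$. By Markov's inequality, $\tilde P(\nu>1/2)\le4e^{-\Lambda/2}$. By (14) and Cauchy–Schwarz,

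$$\tilde P\big(\big||X|-\sqrt m\big|>\sqrt m/2\big)\le2e^{\Lambda/4-m/18}.$$

On any centered sphere of radius at least $\sqrt m/2$, the set $\{u\cdot x\ge r/10\}$ has uniform measure at least $1/3$. Weighting by $F$ can only increase this, because $F$ is increasing in $u\cdot x$ on the sphere. Thus $\tilde P(\mathcal G)\ge1/4$, and so $\mathbb E[\nu1_{\mathcal G}]\ge e^{-\Lambda}/4$. Substituting into (15) gives the bound on $\vartheta$.

*Fluctuations.* Let $B=\{x:w_1\cdot x>h\sqrt m\}$, and let $q_1=\bar\Phi(h\sqrt m/|w_1|)$ be its Gaussian measure. Then $\mathbb Eq_1=\bar F$. Deleting the first facet changes $(q,b)$ by at most

$$\int_B(1+|x|)\phi(x)\,dx\le C\sqrt m\,q_1^{3/4},$$

by Hölder's inequality. We have $q_1\le e^{-h^2/8}$ unless $|w_1|>2\sqrt m$, which has probability at most $e^{-m/8}$. The Efron–Stein inequality now gives

$$\mathrm{Var}\,q+\mathbb E|b-\mathbb Eb|^2\le CmJ\big(\bar Fe^{-h^2/16}+e^{-m/8}\big)\le e^{-2\Lambda-h^2/30}.$$

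Chebyshev's inequality yields (13). □

### 4.2 The Information Available to an Adaptive Algorithm

**Theorem 9** Under the conditions of Theorem 1, let $D=D_S$ in case (S) and $D=D_F$ in case (F). Suppose that an algorithm makes at most $N_0$ event queries and $N_1$ pathwise queries. If it estimates $\xi$ to within $\varepsilon$ with probability at least $3/4$ for every model in that case, then

$$\frac{N_0}d+\frac{N_1}D\ge\frac c{\varepsilon^2}.$$

*Proof.* Take $L_0=302$. By choosing $\varepsilon_0$ small, we may assume that $d$ exceeds any given constant.

*Step 1: the instances.* We use $k$ blocks $x_1,\dots,x_k$ of $m$ coordinates each, and leave any remaining coordinates unused. Choose $u_1,\dots,u_k$ independently and uniformly from the sphere of radius $r$ in $\mathbb R^m$. In block $i$, draw facets $w_{i1},\dots,w_{iJ}$ as in Lemma 8, with mean $u_i$, and let $q_i,b_i$ be the resulting quantities.

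* In case (S), take $k=1$, $m=d$ and $\Lambda=\min\{L-2,10^{-7}d\}$. Put $g(x)=\max_jw_{1j}\cdot x$ and $\gamma=h\sqrt m$. Then $p=q_1$ and $\xi=b_1/q_1$.
* In case (F), take $k=\lfloor\min\{L,d^{1/3}\}\rfloor$, $m=\lfloor d/k\rfloor$ and $\Lambda=300$. Put $g(x)=-\max_{i,j}w_{ij}\cdot x_i$ and $\gamma=-h\sqrt m$. Then $p=\prod_i(1-q_i)$, and the $i$th block of $\xi$ is $-b_i/(1-q_i)$.

In both cases,

$$k^2h^2\ge cD,\qquad km\ge d/2,\qquad h^2\ge d^{1/3}/2.\tag{16}$$

Call the instance *good* if (13) holds in every block. This has probability at least $0.99$, and a good instance satisfies Assumption 1.

Let $u=(u_1,\dots,u_k)$, padded with zeros. Put $\alpha=\vartheta/\bar q$ in case (S) and $\alpha=-\vartheta/(1-\bar q)$ in case (F). Then $|\alpha|\ge ch/\sqrt m$, and good instances satisfy

$$|\xi-\alpha u|\le Ce^{-h^2/90}(\sqrt k+|\alpha u|).$$

Choose

$$r=C_1\varepsilon\sqrt{m/k}\,/h,\tag{17}$$

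with $C_1$ large enough that $|\alpha u|\ge100\varepsilon$. This is allowed in Lemma 8 when $\varepsilon_0\le1/C_1$. Since $\varepsilon\ge\exp(-d^{1/4})$, (16) shows that $|\xi-\alpha u|\le|\alpha u|/100$ for good instances.

Let $\hat e=\mathrm{sgn}(\alpha)\,\hat\xi/|\hat\xi|$, with $\hat e=0$ if $\hat\xi=0$. When the algorithm succeeds on a good instance, we have $\hat e\cdot u\ge0.9|u|$.

*Step 2: answering the queries.* We answer each query in a way that discloses at least what was asked.

For a membership test, record the index of the first violated facet, or that there is none.

For a sample, use rejection from the Gaussian law, block by block in case (F), and record the same information for every proposal. Abort and set $\hat e=0$ if the total number of proposals exceeds $400e^\Lambda N_0$ in case (S), or $200kN_0$ in case (F). By Markov's inequality, this has probability at most $0.01$ on a good instance. Allowing for bad instances and for aborting, the event $\hat e\cdot u\ge0.9|u|$ still has probability at least $0.7$. Hence

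$$\mathbb E[\hat e\cdot u]\ge0.3\,r\sqrt k.\tag{18}$$

For a pathwise query, record the indices of the facets that determine the answer, and disclose their vectors $w_{ij}$. At a point, this is the facet that attains the maximum. On a line, these are the facets that impose the largest lower limit and the smallest upper limit on the line's parameter. (A parallel facet that excludes the line has lower limit $+\infty$.) On an ellipse, they are the facets hit first in each direction. Ties are broken by index. At most $2N_1$ vectors are disclosed in total.

Call the list of all discrete outcomes the *record*. In case (S), at most $N_0$ proposals violate a facet, so the sampling part of the record has at most $(Ce^\Lambda J)^{N_0}$ possible values. In case (F) it has at most $(J+1)^{CkN_0}$. Since $\Lambda$ and $\log(kJ+1)$ are both $O(h^2)$, the number $\mathcal N$ of possible records satisfies

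$$\log\mathcal N\le C(kN_0+N_1)h^2.\tag{19}$$

*Step 3: bounding the information.* Fix $u$, the algorithm's random seed and the Gaussian proposals. Let $\mathcal T$ consist of the record and the disclosed vectors. Given $\mathcal T$, every query is determined, and every answer restricts each undisclosed facet separately. The undisclosed facets compatible with $\mathcal T$ therefore range over a product set $\prod B_{ij}$. Conditionally on $\mathcal T$, they are independent, and $w_{ij}$ has the law $N(u_i,I)$ conditioned on $B_{ij}$.

Let $\pi(\mathcal T)=\prod N(u_i,I)(B_{ij})$, where the product runs over the undisclosed facets. The density of $\mathcal T$ is $\pi$ times the Gaussian density of the disclosed vectors. Integrating over those vectors and summing over records gives $\mathbb E[1/\pi]\le\mathcal N$. By Jensen's inequality,

$$\mathbb E\log(1/\pi)\le\log\mathcal N.\tag{20}$$

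Let $S=(S_1,\dots,S_k)$, with $S_i=\sum_j(w_{ij}-u_i)$, be the score of all the facets. The trace of the Fisher information in $\mathcal T$ is $\mathcal I=\mathbb E|\mathbb E[S\mid\mathcal T]|^2$. The facets are independent both before and after conditioning, so

$$\mathcal I=\mathbb E|S|^2-\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(S\mid\mathcal T)=\sum_{i,j}\mathbb E\big|\mathbb E[w_{ij}-u_i\mid\mathcal T]\big|^2.$$

The disclosed facets contribute at most $2N_1\,\mathbb E\max_{i,j}|w_{ij}-u_i|^2$. This is at most $CN_1m$, because $\log(kJ)\le m$. By (3), the undisclosed facets contribute at most $2\,\mathbb E\log(1/\pi)$. Using (19), (20) and $h^2\le m$, we obtain

$$\mathcal I\le\mathcal I_*:=C(N_1m+N_0kh^2).\tag{21}$$

*Step 4: comparing the bounds.* We use a spherical version of the van Trees argument (see Gill and Levit 1995). Let $f_i(u)$ be the mean of the $i$th block $\hat e_i$ of $\hat e$ when the facet means are $u$. It is smooth, and $\nabla_{u_i}f_i=\mathbb E_u[\hat e_iS_i^\top]$. Put $P_i=I-u_iu_i^\top/r^2$. The divergence theorem on each sphere gives

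$$\frac{m-1}{r^2}\,\mathbb E[\hat e\cdot u]=\sum_i\mathbb E\,\mathrm{tr}(P_i\nabla_{u_i}f_i)=\sum_i\mathbb E[\hat e_i\cdot P_iS_i]\le\sqrt{\mathcal I_*}.$$

The last step holds because $|\hat e|\le1$ and, for a fixed seed and fixed proposals, $\hat e$ is a function of $\mathcal T$. By (18) and (17),

$$\mathcal I_*\ge c\,km^2/r^2\ge c\,k^2h^2m/\varepsilon^2.$$

Combining this with (21) gives

$$\frac{N_0}{km}+\frac{N_1}{k^2h^2}\ge\frac c{\varepsilon^2},$$

and (16) completes the proof. □

In good instances, (13) determines $p$ in advance, up to a relative error of $O(ke^{-h^2/90})$. The probability thus needs no queries at all, and the entire cost in Theorem 9 is due to the gradient.

## 5 CONCLUSION

For Gaussian inputs and convex or concave limit states, the worst-case cost of a rare-event gradient grows like $\sqrt d$ at fixed large rarity and fixed small error, even with a perfect sampler. In the range of Theorem 1, we found the joint dependence on dimension, rarity and accuracy, up to constants for convex safe sets and up to a logarithm for convex failure sets. Pathwise information is what makes the improvement over LR possible.

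Several questions remain open. Our results do not cover non-Gaussian inputs or general unions of polyhedra. The estimator for convex failure sets uses exact conditional samples and has a small bias, and we do not know whether its logarithmic factor is necessary. We have also treated boundary searches as exact and have not optimized constants, so the dimension at which these estimators overtake LR in practice remains to be tested numerically.
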